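\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Ring TDOA without a Main Anchor: Random Ordering and Asymptotically Sharp Information Bounds under Independent Link Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time Difference Of Arrival (TDOA) positioning can dispense with a main anchor by measuring range differences around a closed ring of $N$ anchors. When the links carry independent Gaussian noise of equal variance, a poor ordering of the ring can lose a factor of order $N^2$ in Fisher information. This paper compares a uniformly random ordering with a schedule that spreads the same number of measurements over all anchor pairs. For every anchor layout in three dimensions, with probability tending to one as $N$ grows, the ring retains at least $1/2-o(1)$ of the Fisher information at all tag positions simultaneously. It also retains at least $1-1/\sqrt2-o(1)$ of the Kullback--Leibler divergence between every two positions. Both constants are optimal in the worst case over layouts, whatever the ordering. For a fixed number of link-disjoint random rings of total degree $D$, the sharp asymptotic relative losses are $1/D$ and $\sqrt2/D$, whereas the best spectral guarantee is $2\sqrt{D-1}/D$.
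\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{ehicles} without satellite coverage are often localized by combining an Inertial Measurement Unit (IMU) with an Ultra-wideband (UWB) tag that listens to fixed anchors. In a Time Difference Of Arrival (TDOA) system, each measurement compares the ranges to two anchors, so the designer must decide which pairs to use. Hashim, Eltoukhy, and Vamvoudakis \cite{hashim} describe two choices for their navigation filter. One is a star centered at a main anchor. The other is the ring $(1,2),(2,3),\ldots,(N,1)$, in which every anchor serves two links and none is privileged. The ring depends on how the anchors are numbered, a choice that \cite{hashim} leaves open. Since the numbering is fixed before the flight, it is natural to ask whether one ordering can be good wherever the vehicle goes, and how good it can be.

The choice of TDOA pairs has been studied from several sides. Reference-free estimators remove the dependence on the main anchor \cite{wang}, and redundant pairs can be used for denoising \cite{compagnoni}. Pairing has been optimized under communication constraints \cite{meng}, and the placement of anchor pairs has been optimized numerically over a region of interest \cite{zhao}. For one known tag position, a bounded number of weighted pairs approximates the information of all pairs \cite{bss}, but these pairs change with the position. To our knowledge, the only existing guarantees that cover every layout and every position are spectral: they bound the information by the eigenvalues of the graph of pairs. For large graphs of degree $D$, such a bound must allow a relative loss of $2\sqrt{D-1}/D-o(1)$ \cite{nilli}, which random graphs attain \cite{friedman}. A ring has $D=2$, and the guaranteed fraction of information vanishes like $N^{-2}$. Moreover, all rings have the same spectrum, so these bounds cannot distinguish between orderings.

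This work passes the spectral barrier by using the geometry of range differences. Under independent Gaussian link noise of equal variance, the contributions are:
\begin{enumerate}
\item[1)] For every layout, with probability tending to one as $N\to\infty$, a random ring keeps at least $1/2-o(1)$ of the Fisher information of an all-pairs schedule with the same budget, at all positions at once.
\item[2)] The same ring keeps at least $1-1/\sqrt2-o(1)$ of the Kullback--Leibler (KL) divergence between any two positions, however far apart.
\item[3)] For a fixed number of link-disjoint random rings of total degree $D$, the two relative losses are at most $1/D+o(1)$ and $\sqrt2/D+o(1)$.
\item[4)] There are layouts on which no connected $D$-regular schedule improves these constants asymptotically.
\end{enumerate}
The proof uses the separation of light and heavy pairs due to Kahn and Szemer\'edi \cite{fks}, the sensitivities of Langberg and Schulman \cite{langberg}, and a decomposition in the spirit of approximate Voronoi diagrams \cite{harpeled}. The new ingredient is Lemma~\ref{lem:rank}, which limits the sets of anchors that can dominate the information together.

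Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} states the model and the ordering problem. Section~\ref{sec:main} proves the guarantees. Section~\ref{sec:sharp} shows that their constants are optimal. Section~\ref{sec:valid} gives a closed-form example, and Section~\ref{sec:concl} summarizes the results.

\section{Preliminaries}\label{sec:prelim}

\begin{table}[t]
\centering
\caption{Nomenclature}
\begin{tabular}{lll}
\toprule
$h_i$ & : & Position of anchor $i$, $h_i\in\R^3$\\
$P,P'$ & : & Tag positions in $\R^3$\\
$d(P)$, $U(P)$ & : & Vector of ranges and its Jacobian\\
$\G$, $L_\G$ & : & Graph of measured pairs and its Laplacian\\
$m$, $D$ & : & Number of rings and degree of $\G$\\
$F_\G$, $K_\G$ & : & Fisher information and KL divergence\\
$F_0$, $K_0$ & : & Their reference values\\
\bottomrule
\end{tabular}
\end{table}

The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The standard basis of $\R^N$ is $e_1,\ldots,e_N$, the all-ones vector is $\mathbf 1$, and $\Pi=\mathbf I_N-\mathbf 1\mathbf 1^\top/N$. The letter $C$ denotes positive constants that may change from line to line. They never depend on $N$, on the layout, or on the accuracy $\varepsilon$.

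A \emph{schedule} is a simple graph $\G$ on $\{1,\ldots,N\}$, and its edges are called \emph{links}. Its Laplacian satisfies $f^\top L_\G f=\sum_{\{i,j\}\in\G}(f_i-f_j)^2$. If $\G$ is $D$-regular, then
\begin{equation}\label{eq:lap}
f^\top L_\G f=D\|f\|^2-2\sum_{\{i,j\}\in\G}f_if_j .
\end{equation}
The \emph{ring} of a permutation $\pi$ has the links $\{\pi(k),\pi(k+1)\}$, with $\pi(N+1)=\pi(1)$. A \emph{random ring} has uniformly distributed $\pi$. If $k<N$ prescribed pairs form $q$ vertex-disjoint paths, contracting the paths shows that a random ring contains them all with probability
\begin{equation}\label{eq:prob}
\frac{2^q}{(N-1)(N-2)\cdots(N-k)} .
\end{equation}
Any other set of $k<N$ pairs has probability zero.

\section{Problem Formulation}\label{sec:problem}

\subsection{TDOA Measurements}

Let $h_1,\ldots,h_N\in\R^3$ be distinct anchors. Nothing else is assumed about this \emph{layout}. Put $d_i(P)=\|P-h_i\|$. Each link supplies the measurement
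\[
y_{ij}=d_j(P)-d_i(P)+n_{ij}.
\]
\begin{assum}\label{as:noise}
The errors $n_{ij}$ of different links are independent with distribution $\mathcal N(0,\sigma^2)$.
\end{assum}
This is the per-pair noise model used, for example, in \cite{zhao}. Other errors are discussed in Section~\ref{sec:impl}.

\subsection{Local and Global Information}

If $P$ is not an anchor, let $U(P)\in\R^{N\times3}$ have the rows $u_i^\top=(P-h_i)^\top/d_i(P)$. The Fisher information at $P$, and the KL divergence between the data at $P$ and at $P'$, are
\begin{align*}
F_\G(P)&=\sigma^{-2}\,U(P)^\top L_\G\,U(P),\\
K_\G(P,P')&=\tfrac12\sigma^{-2}\,(d(P)-d(P'))^\top L_\G\,(d(P)-d(P')).
\end{align*}
The first gives the Cram\'er--Rao bound. The second determines the error probability of the best test between $P$ and $P'$, so it also measures the risk of confusing distant positions.

Define $F_0$ and $K_0$ by replacing $L_\G$ with $\Pi$. The complete graph has Laplacian $N\Pi$. Hence spreading the $DN/2$ measurements of a $D$-regular schedule evenly over all pairs yields
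\begin{equation}\label{eq:bench}
\frac{DN}{N-1}F_0\qquad\text{and}\qquad\frac{DN}{N-1}K_0 .
\end{equation}
For comparison, the star centered at anchor $1$ has information $F_0+N\sigma^{-2}(\bar u-u_1)(\bar u-u_1)^\top$, where $\bar u$ is the mean of the $u_i$. It therefore guarantees $F_0$, with equality on a plane of directions at every position.

\subsection{Ordering Problem}

Let $\F_1$ be the set of nonzero vectors $\Pi U(P)v$ with $v\in\R^3$. Let $\F_2$ be the set of nonzero vectors $\Pi(d(P)-d(P'))$. Since $L_\G\mathbf 1=0$, the problem is to choose one schedule that controls
\[
\mathcal R_\G(f)=\frac{f^\top L_\G f}{f^\top\Pi f}
\]
on all of $\F_1$ and $\F_2$. Over arbitrary nonconstant vectors, the minimum of $\mathcal R_\G$ for a ring is $4\sin^2(\pi/N)$. Section~\ref{sec:valid} shows that a natural ordering can attain this value on $\F_1$. Two published results will be used.

\begin{lem}[{\cite[Ch.~4]{bdr}}]\label{lem:bern}
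There is an absolute constant $c_0>0$ with the following property. Let $|a_{ij}|\le\beta$ for $1\le i,j\le n$, and let $Z=\sum_i a_{i,\varsigma(i)}$ for a uniformly random permutation $\varsigma$. Then, for $t>0$,
\[
\Pr\{|Z-\mathbb EZ|\ge t\}\le4\exp\Big(-\frac{c_0t^2}{n^{-1}\sum_{i,j}a_{ij}^2+\beta t}\Big).
\]
\end{lem}

\begin{lem}[\cite{warren,pollack}]\label{lem:sign}
A list of $n\ge k$ real polynomials of degree at most $e\ge1$ in $k$ variables realizes at most $(Cen/k)^k$ sign vectors in $\{-,0,+\}^n$, where $C$ is absolute.
\end{lem}

\section{Randomly Ordered Rings}\label{sec:main}

Fix $m\ge1$. Draw $m$ independent random rings, conditioned on no two sharing a link, and let $\G$ be their union. Its degree is $D=2m$. The case $m=1$ is the topology of \cite{hashim} with randomly numbered anchors.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:noise} hold. There is a constant $C$, depending only on $m$, such that the following is true for every $N\ge C$, every layout, and every $\varepsilon\in(0,1)$. With probability at least $1-C(\log N)^9/(\varepsilon^6N)$,
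\begin{equation}\label{eq:local}
(D-1-\varepsilon)F_0\preceq F_\G\preceq(D+1+\varepsilon)F_0
\end{equation}
at every $P$ that is not an anchor, and
\begin{equation}\label{eq:global}
(D-\sqrt2-\varepsilon)K_0\le K_\G\le(D+\sqrt2+\varepsilon)K_0
\end{equation}
at every pair $(P,P')$. On the same event, $|\mathcal R_\G(f)-D|\le\varepsilon$ for every $f\in\F_1\cup\F_2$ with $\max_if_i^2\le\varepsilon\|f\|^2/(C\log N)$.
\end{thm}

Taking $\varepsilon=N^{-1/7}$ and dividing by \eqref{eq:bench} gives contributions 1)--3). For one ring, \eqref{eq:local} asymptotically recovers the guarantee $F_0$ of the star.

A random ring averages well any vector that is spread over many anchors. The difficulty lies in vectors concentrated on a few anchors, which may be neighbors in the ring. We show that $\F_p$ has only $O(N^p)$ patterns of concentration. A fixed small set of anchors contains $p+1$ links with probability $O(N^{-p-1})$, so at most $p$ links matter for any one vector. The constants $1$ and $\sqrt2$ are the largest spectral radii of graphs with one and two edges.

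\subsection{Dominant Anchors}

\begin{defn}
A \emph{profile} consists of a positive vector $w\in\R^N$ and a partition of the anchors into at most two blocks. A positive vector $\rho$ \emph{matches} the profile with tolerance $\delta$ if, for each block, there is $\lambda>0$ such that $|\lambda w_i/\rho_i-1|\le\delta$ throughout the block.
\end{defn}

\begin{lem}\label{lem:profile}
For each $\delta\in(0,1/2]$ and each layout, there are at most $C_\delta N$ profiles such that every positive vector $\rho_i=\|P-h_i\|+\tau$, with $P\in\R^3$ and $\tau\ge0$, matches one of them with tolerance $\delta$. The constant $C_\delta$ depends only on $\delta$.
\end{lem}

The proof is given in the Appendix.

\begin{lem}\label{lem:rank}
There is an absolute constant $C_1$ such that, for every layout and $p\in\{1,2\}$, the set $\F_p$ is a union of at most $C_1N^p$ classes with the following property. Each class has a permutation $\kappa$ of $\{1,\ldots,N\}$ for which
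\begin{equation}\label{eq:rank}
f_i^2\le C_1\|f\|^2/\kappa(i)
\end{equation}
for all $i$ and all $f$ in the class.
\end{lem}

\begin{proof}
\emph{Step 1: A common form for both families.} The claim is unaffected by changing the sign of $f$. After such a change if needed, we attach to each $f$ a number $c\ge0$, positive vectors $\rho\le\bar\rho$ of the kind in Lemma~\ref{lem:profile}, and vectors $g,g^+$. With $\omega_i=\rho_i/\bar\rho_i$, they will satisfy:
\begin{enumerate}
\item[(a)] $g_i=\ell(h_i)/\rho_i-2c$ for an affine function $\ell$, and $\rho_i^2g_ig_i^+=Q(h_i)$ for a polynomial $Q$ of degree at most two.
\item[(b)] $\omega_i|g_i|/2\le|f_i|\le2\omega_i|g_i|$.
\item[(c)] If $|g_i|\le c/2$, then $|f_i|\le c$ and $g_i^+\ge c/2$.
\item[(d)] If $|f_i|\le c$, then $|g_i^+|\le6c$.
\item[(e)] Either $\omega_i\ge1/2$ for all $i$, or $|g_i|\le16c$ for all $i$.
\end{enumerate}

For $f\in\F_1$, write $f_i=v^\top(P-h_i)/d_i(P)-c$ with $c\ge0$. Take $\rho=\bar\rho=d(P)$, $g_i=2f_i$, and $g_i^+=2f_i+4c$. Then (a)--(e) hold, with
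\[
Q(h)=4(v^\top(P-h))^2-4c^2\|P-h\|^2 .
\]

For $f\in\F_2$, write $f_i=r_i-r_i'-c$, where $r=d(P)$, $r'=d(P')$, and $c\ge0$ is the mean of $r_i-r_i'$. Let $\Delta=\|P-P'\|$. Every $r_i-r_i'$ is at most $\Delta$ and $f\ne0$, so $\tau=\Delta-c$ is positive. Define
\begin{gather*}
\rho_i=r_i'+\tau,\qquad\bar\rho_i=r_i'+\Delta,\qquad T_i=r_i+r_i'+c,\\
g_i=\frac{r_i^2-(r_i'+c)^2}{\rho_i},\qquad g_i^+=\frac{r_i^2-(r_i'-c)^2}{\rho_i}.
\end{gather*}
The difference $r_i^2-r_i'^2$ is affine in $h_i$. Thus (a) follows from
\begin{align*}
\rho_ig_i&=(r_i^2-r_i'^2-c^2+2c\tau)-2c\rho_i,\\
\rho_i^2g_ig_i^+&=(r_i^2-r_i'^2-c^2)^2-4c^2r_i'^2 .
\end{align*}
Factoring the numerators gives
\begin{equation}\label{eq:factor}
g_i=\frac{f_iT_i}{\rho_i},\quad g_i^+=\frac{(f_i+2c)(f_i+2r_i')}{\rho_i}=g_i+\frac{4cr_i'}{\rho_i},
\end{equation}
and the triangle inequality gives
\begin{equation}\label{eq:tri}
\bar\rho_i/2\le T_i\le2\bar\rho_i,\qquad\tau\le f_i+2r_i'\le\tau+2r_i' .
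\end{equation}
These imply (b) and (d).

If $|g_i|\le c/2$, then $|f_i|\le c$ by (b). When $r_i'\ge\tau$, the last expression in \eqref{eq:factor} is at least $3c/2$. When $r_i'<\tau$, the factored expression is at least $c\tau/\rho_i\ge c/2$. This proves (c).

If $c\le\Delta/2$, then $\omega_i\ge1/2$ for all $i$. Otherwise, the bounds $|f_i|\le2\Delta$ and $|f_i|\le2\rho_i$ yield
\[
|f_i|T_i\le|f_i|(2r_i'+2\Delta)\le8\Delta\rho_i\le16c\rho_i .
\]
This proves (e).

\emph{Step 2: Classes.} Let $\delta\in(0,1/2]$ be a small absolute constant, to be chosen in Step~3. Assign to each $f$ a profile matched by $\rho$ and a profile matched by $\bar\rho$, using the same one twice when $p=1$. A class consists of the vectors with the same assignment. There are at most $(C_\delta N)^p$ classes.

Fix a class, with profile vectors $w$ and $\bar w$. The common refinement of its two partitions has at most four blocks. On each block, every member of the class has numbers $\lambda,\bar\lambda>0$ with
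\begin{equation}\label{eq:match}
|\lambda w_i/\rho_i-1|\le\delta,\qquad|\bar\lambda\bar w_i/\bar\rho_i-1|\le\delta .
\end{equation}

\emph{Step 3: Few anchors can be isolated from one another.} Call a list $(f^a,i_a)$ of members of the class and distinct anchors \emph{isolating} if
\begin{equation}\label{eq:isol}
f^a_{i_a}\ne0,\qquad|f^a_{i_b}|\le\delta|f^a_{i_a}|\quad\text{for all }a\ne b .
\end{equation}
We claim that an isolating list has at most $60$ entries. Otherwise, $16$ of its anchors lie in one block. Among these entries, either $11$ satisfy $|g^a_{i_a}|\le c^a/2$, or $6$ satisfy $|g^a_{i_a}|>c^a/2$. Here a superscript marks the data attached to $f^a$.

In the first case, form the $11\times11$ matrix
\[
M_{ab}=Q^a(h_{i_b})/(w_{i_b}\bar w_{i_b}).
\]
Its rank is at most $10$, the dimension of the polynomials of degree at most two on $\R^3$. Since $Q(h_i)=\rho_i\bar\rho_i\,\omega_ig_i\,g_i^+$, property (b) and \eqref{eq:match} show that $|M_{ab}|$ is within a factor $8$ of
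\[
\lambda^a\bar\lambda^a\,|f^a_{i_b}|\,|g^{+,a}_{i_b}| .
\]
We have $c^a>0$, because $g^a_{i_a}\ne0$. By (c), $g^{+,a}_{i_a}\ge c^a/2$ and $|f^a_{i_a}|\le c^a$. By \eqref{eq:isol} and (d), $|g^{+,a}_{i_b}|\le6c^a$. Hence $M_{aa}\ne0$, and $|M_{ab}|\le768\,\delta|M_{aa}|$ for $b\ne a$. For small $\delta$, the matrix is strictly diagonally dominant and has rank $11$, a contradiction.

In the second case, order the six entries so that $w_{i_a}/\bar w_{i_a}$ is nondecreasing, and form
\[
M_{ab}=\ell^a(h_{i_b})/(\lambda^aw_{i_b})-2c^a .
\]
Its rank is at most $4+1=5$. By (b) and \eqref{eq:isol},
\[
|g^a_{i_b}|\le4\delta\,(\omega^a_{i_a}/\omega^a_{i_b})\,|g^a_{i_a}|\qquad(b\ne a).
\]
For $b>a$, the ordering and \eqref{eq:match} give $\omega^a_{i_a}\le9\omega^a_{i_b}$, so $|g^a_{i_b}|\le36\delta|g^a_{i_a}|$. For every $b$, either alternative in (e) gives $|g^a_{i_b}|\le32|g^a_{i_a}|$. Finally, (a) and \eqref{eq:match} give
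\[
|M_{ab}-g^a_{i_b}|\le2\delta(|g^a_{i_b}|+2c^a)\le72\delta|g^a_{i_a}| .
\]
Divide row $a$ by $g^a_{i_a}$. The result is entrywise within $108\delta$ of a lower triangular matrix with unit diagonal and entries bounded by $32$. For $\delta$ below an absolute constant it has rank $6$, again a contradiction. Fix a $\delta$ that is small enough for both cases.

\emph{Step 4: Ranking.} Let $s_i$ be the supremum of $f_i^2/\|f\|^2$ over the class. Fix $x\in(0,1)$, and suppose that $n$ anchors have $s_i>x$. For each of them choose $f^i$ in the class with $(f^i_i)^2>x\|f^i\|^2$. Among these anchors, draw an arc from $i$ to $j\ne i$ when $|f^i_j|>\delta|f^i_i|$. Every out-degree is at most $1/(\delta^2x)$, so the underlying graph has average degree at most $2/(\delta^2x)$.

By Tur\'an's theorem, this graph has an independent set of size at least $n/(1+2/(\delta^2x))$. An independent set gives an isolating list, and therefore $n\le180/(\delta^2x)$. It follows that the $k$th largest $s_i$ is at most $180/(\delta^2k)$. Ranking the anchors by decreasing $s_i$ proves \eqref{eq:rank}.
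\end{proof}

\subsection{Proof of the Information Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first take the $m$ rings independent and impose disjointness at the end. Let $N^{-1/2}\le\beta\le1$, and let $\varphi(x)$ be $x$ clipped to $[-\beta,\beta]$. The function $\varphi$ is $1$-Lipschitz, and
\begin{equation}\label{eq:clip}
|x-\varphi(x)|\le|x|\,1_{\{|x|>\beta\}}\le x^2/\beta .
\end{equation}

\emph{Step 1: Clipped sums for one vector.} Fix a unit vector $f$ with $\mathbf 1^\top f=0$, consider one ring, and put $n=\lfloor N/2\rfloor$. The ring consists of the links $\{\pi(2k-1),\pi(2k)\}$ for $k\le n$, a second matching with the same distribution, and at most one further link. Let $Z$ be the sum of $\varphi(f_if_j)$ over the first matching. Let $A$ and $B$ be its sets of odd and even endpoints, and let $f(A)$ and $f(B)$ be the sums of $f$ over them.

Given $A$ and $B$, the matching is a uniform bijection. By \eqref{eq:clip},
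\[
\big|\mathbb E[Z\mid A,B]\big|\le\big(|f(A)f(B)|+1/\beta\big)/n .
\]
At most one anchor is unmatched, so $|f(A)+f(B)|\le1$. Given the unordered matched pairs, $f(A)-f(B)$ is a sum of terms $\pm(f_i-f_j)$ with independent signs, and their squares add up to at most $2$. Hoeffding's inequality gives
\[
\Pr\{|f(A)-f(B)|\ge x\}\le2e^{-x^2/4}.
\]
Thus $|f(A)f(B)|\le C\log N$ except with probability $N^{-18}$.

Apply Lemma~\ref{lem:bern} conditionally on $A$ and $B$, using $\sum_{i,j}\varphi(f_if_j)^2\le1$. Except with probability $CN^{-18}$,
\[
|Z|\le C\Big(\beta\log N+\sqrt{\frac{\log N}{N}}+\frac1{\beta N}\Big)\le C\beta\log N .
\]
Adding the matchings and leftover links of all $m$ rings gives
\begin{equation}\label{eq:light}
\Big|\sum_{\text{links}}\varphi(f_if_j)\Big|\le C\beta\log N
\end{equation}
except with probability $CN^{-18}$.

\emph{Step 2: Clipped sums for all vectors.} The coordinates of a unit vector in $\F_1$ or $\F_2$ have the form
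\[
\frac{v^\top(P-h_i)}{\|P-h_i\|}-c\quad\text{or}\quad\gamma\big(\|P-h_i\|-\|P'-h_i\|\big)-c ,
\]
with at most eight real parameters, which we now regard as free. Consider the $O(N^2)$ statements $f_i\ge k/N$, for integers $|k|\le N$. After the square roots are eliminated, each statement is decided by the signs of a bounded number of polynomials of bounded degree in the parameters. By Lemma~\ref{lem:sign}, the vector $(\lfloor Nf_i\rfloor)_i$ takes at most $CN^{16}$ values.

Choose one unit vector of $\F_1\cup\F_2$ for each value that occurs. Except with probability $CN^{-2}$, all these representatives satisfy \eqref{eq:light}. Every unit $f\in\F_1\cup\F_2$ has a representative $\tilde f$ with $\|f-\tilde f\|\le N^{-1/2}\le\beta$. By the Cauchy--Schwarz inequality, their clipped sums over one ring differ by at most $2\beta$. Hence \eqref{eq:light}, with a larger constant $C_2$, holds for all unit vectors in $\F_1\cup\F_2$.

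\emph{Step 3: Heavy links.} For a class from Lemma~\ref{lem:rank}, call a pair $\{i,j\}$ \emph{critical} if $\kappa(i)\kappa(j)<C_1^2/\beta^2$. By \eqref{eq:rank}, a unit vector of the class can have $|f_if_j|>\beta$ only on critical pairs. The number of critical pairs is at most
\[
\sum_{k=1}^N\frac{C_1^2}{\beta^2k}\le\frac{C\log N}{\beta^2}.
\]
By \eqref{eq:prob}, any $p+1\le3$ distinct pairs all lie in the union of the rings with probability at most $(4m/N)^{p+1}$. The probability that some class of $\F_p$ has $p+1$ critical pairs in this union is therefore at most
\begin{equation}\label{eq:heavy}
C_1N^p\Big(\frac{C\log N}{\beta^2N}\Big)^{p+1}\le\frac{C(\log N)^3}{\beta^6N}.
\end{equation}

\emph{Step 4: Conclusion.} Consider the number of links that a random ring shares with a given $D'$-regular graph, where $D'\le2m$. By \eqref{eq:prob}, its $k$th factorial moment tends to $D'^k$, uniformly in the graph. It is thus asymptotically Poisson and vanishes with probability tending to $e^{-D'}$. Adding one ring at a time shows that, for large $N$, the rings are link-disjoint with probability at least $1/C$. Conditioning on this event multiplies the failure probabilities by at most $C$.

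Outside the failure events, \eqref{eq:lap}, \eqref{eq:clip}, and \eqref{eq:light} give, for every unit $f\in\F_p$,
\[
|\mathcal R_\G(f)-D|\le2C_2\beta\log N+2\!\!\sum_{\substack{\{i,j\}\in\G\\|f_if_j|>\beta}}\!\!|f_if_j| ,
\]
and the last sum runs over at most $p$ distinct links. One link, or two links without a common anchor, contribute at most $1$ to the right side. Two links with a common anchor contribute
\[
2|f_i|(|f_j|+|f_k|)\le\sqrt2\,(f_i^2+f_j^2+f_k^2)\le\sqrt2 .
\]
If $\max_if_i^2\le\beta$, the sum is empty. Choose $\beta=\varepsilon/(2C_2\log N)$, where we may assume $C_2\ge1$. Then \eqref{eq:heavy} gives the stated probability. If this $\beta$ is below $N^{-1/2}$, the stated probability bound is trivial once $C$ is large enough.
\end{proof}

\subsection{Implementation}\label{sec:impl}

For one ring, it suffices to shuffle the anchor labels once, without knowing their positions. The following consequences hold on the event of Theorem~\ref{thm:main} with $m=1$.

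\emph{Fusion with an IMU.} Linearize a navigation model about any trajectory whose sampled positions $P_k$ avoid the anchors. Its information matrix obeys
\[
J_{k+1}=(\Phi_kJ_k^{-1}\Phi_k^\top+W_k)^{-1}+H_k^\top F_\G(P_{k+1})H_k .
\]
Here $J_0\succ0$, $\Phi_k$ is the invertible transition matrix, $W_k\succeq0$ is the process covariance, and $H_k$ extracts the tag position error. Let $J_k^0$ be obtained with $F_0$ in place of $F_\G$. If $J_k\succeq(1-\varepsilon)J_k^0$, then the matrix being inverted is at most $(1-\varepsilon)^{-1}$ times its counterpart. By \eqref{eq:local} and induction, $J_k\succeq(1-\varepsilon)J_k^0$ for all $k$ and all such trajectories.

\emph{Correlated errors.} For a fixed nonsingular Gaussian link covariance bounded above by $\sigma^2\mathbf I$, the information is at least that under Assumption~\ref{as:noise}, so the lower bounds persist. For example, link noise of variance $\sigma_l^2>0$ plus independent anchor noise of variance $\sigma_a^2$ is covered by $\sigma^2=\sigma_l^2+4\sigma_a^2$. Optimality of the constants is not claimed in this case. With anchor noise alone, all connected schedules carry the same information.

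\emph{Bounded errors.} Suppose that the vector of link errors has norm at most $\eta$, and let $P_y$ be any position whose ring residual has norm at most $\eta$. For $\varepsilon<2-\sqrt2$, the bound \eqref{eq:global} gives
\[
\|\Pi(d(P_y)-d(P))\|^2\le\frac{4\eta^2}{2-\sqrt2-\varepsilon}.
\]

\section{Optimality of the Constants}\label{sec:sharp}

An ordering tailored to the layout might be expected to beat a random one. In the worst case it cannot.

\begin{thm}\label{thm:sharp}
For every $N\ge4$ and $\varepsilon>0$, there is a noncoplanar layout such that every connected $D$-regular schedule $\G$ with $2\le D\le N-2$ satisfies
\begin{align*}
\inf_{\F_1}\mathcal R_\G&\le\frac{(D-1)N}{N-2}+\varepsilon,&\sup_{\F_1}\mathcal R_\G&\ge D+1-\varepsilon,\\
\inf_{\F_2}\mathcal R_\G&\le\frac{(D-\sqrt2)N}{N-3}+\varepsilon,&\sup_{\F_2}\mathcal R_\G&\ge D+\sqrt2-\varepsilon .
\end{align*}
\end{thm}

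The construction perturbs the classical pair of focal parabolas. For the related role of quadrics with a focus in ambiguous positioning, see \cite{boutin}.

\begin{proof}
For large $\Lambda$, put $t_i=\Lambda^i$ and
\[
h_i=[t_i^2,\,2t_i,\,0]^\top\quad(i<N),\qquad h_N=[0,0,1]^\top .
\]
These anchors are not coplanar. For $s\ge\Lambda$ and $|b|\le1/8$, define
\[
P(s,b)=\big[1-s^2,\ 2sb,\ 2s\sqrt{1-b^2}\big]^\top .
\]
Direct expansion gives
\begin{align*}
d_i(P(s,b))^2&=(1+s^2+t_i^2)^2-8st_ib\qquad(i<N),\\
d_N(P(s,b))^2&=(1+s^2)^2-4s\sqrt{1-b^2}+1 .
\end{align*}
Define $\psi(s)\in\R^N$ by $\psi_i(s)=2st_i/(1+s^2+t_i^2)$ for $i<N$, and $\psi_N(s)=0$. Its entries lie in $[0,1]$, and $\psi(t_j)\to e_j$ as $\Lambda\to\infty$. With absolute implied constants,
\begin{align}
d_i(P(s,b))&=1+s^2+t_i^2-2b\psi_i(s)+O(b^2),\label{eq:di}\\
d_N(P(s,b))&=1+s^2-2/s+O(s^{-2}+b^2),\label{eq:dN}
\end{align}
where $i<N$ in \eqref{eq:di}.

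Anchor $N$ has two neighbors $j<k$ that are not linked to each other. Otherwise it would belong to a complete component with $D+1<N$ vertices. Note also that $\mathcal R_\G$ is continuous at nonconstant vectors, and is unchanged by scaling or by adding multiples of $\mathbf 1$.

\emph{Local bounds.} Take $P=P(s,0)$ with $s=t_j$. The derivatives of $d(P(s,b))$ with respect to $b$ and $s$ lie in the range of $U(P)$. The first is $-2\psi(s)$. The second has entries $2s$ for $i<N$, and its last entry is
\[
\frac{2s(1+s^2)-2}{\sqrt{(1+s^2)^2-4s+1}}=2s+\frac2{s^2}+O(s^{-3}).
\]
This differs from $2s$ for large $\Lambda$. Hence $\Pi(e_N\pm\psi(t_j))\in\F_1$. As $\Lambda\to\infty$, the corresponding quotients tend to
\[
\mathcal R_\G(e_N+e_j)=\frac{2D-2}{2-4/N},\qquad\mathcal R_\G(e_N-e_j)=D+1 .
\]

\emph{Global bounds.} Let $s=t_j$, $s'=t_k$, and $\alpha=\pm1/\sqrt2$. Take $P=P(s,\alpha/s)$ and $P'=P(s',-\alpha/s)$. By \eqref{eq:di} and \eqref{eq:dN},
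\begin{multline*}
-\frac s2\big(d(P)-d(P')-(s^2-s'^2)\mathbf 1\big)\\
=(1-s/s')e_N+\alpha\psi(s)+\alpha\psi(s')+O(1/s)
\end{multline*}
in each coordinate. The right side tends to $x=e_N+\alpha(e_j+e_k)$, and
\[
\mathcal R_\G(x)=\frac{2D-4\alpha}{2-(1+2\alpha)^2/N}.
\]
For $\alpha>0$ this is at most $(D-\sqrt2)N/(N-3)$, since $(1+\sqrt2)^2<6$. For $\alpha<0$ it is at least $D+\sqrt2$. There are finitely many schedules, so one sufficiently large $\Lambda$ serves them all.
\end{proof}

The local argument needs only one neighbor of anchor $N$. It therefore also applies to $D=1$, where it makes $\inf_{\F_1}\mathcal R_\G$ arbitrarily small. Thus two is the least degree of a regular schedule with a positive guarantee for all layouts. The extremal layouts use widely separated length scales. By the last part of Theorem~\ref{thm:main}, the loss disappears asymptotically on vectors in which each anchor's share of $\|f\|^2$ is $o(1/\log N)$.

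\section{Validation}\label{sec:valid}

The effect of the ordering can be computed exactly in a simple deployment. Let $N\ge4$ be even, and mount the anchors alternately high and low on a circular wall:
\[
h_i=\big[\cos(2\pi i/N),\ \sin(2\pi i/N),\ (-1)^iz\big]^\top,\qquad z>0 .
\]
Link anchor $i$ to anchor $i+k$ modulo $N$, where $k$ is coprime to $N$. At $P=0$, the three columns of $U$ are orthogonal eigenvectors of $L_\G$. Therefore
\[
F_\G(0)=\operatorname{diag}\Big(4\sin^2\frac{\pi k}N,\ 4\sin^2\frac{\pi k}N,\ 4\Big)F_0(0).
\]
Numbering the anchors along the wall corresponds to $k=1$, and it attains the spectral minimum. For $N=100$, the horizontal information is then $0.0039$ times the reference value, while $k=27$ gives $2.25$ times that value. For $N=8$, the factors are $0.59$ for $k=1$ and $3.41$ for $k=3$.

Table~\ref{tab:compare} compares the limiting lower constants of Theorem~\ref{thm:main} with the best possible spectral ones. The constant $C$ in that theorem has not been optimized, and the probability bound gives no numerical guarantee for small installations.

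\begin{table}[t]
\centering
\caption{Guaranteed multiple of $F_0$ or $K_0$ as $N\to\infty$}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
 & Degree $D$ & $D=2$ & $D=4$ & $D=6$\\
\midrule
Spectral bound & $D-2\sqrt{D-1}$ & $0$ & $0.54$ & $1.53$\\
KL divergence & $D-\sqrt2$ & $0.59$ & $2.59$ & $4.59$\\
Fisher information & $D-1$ & $1$ & $3$ & $5$\\
All pairs, same budget & $D$ & $2$ & $4$ & $6$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

Under independent Gaussian link noise of equal variance, a large TDOA ring can be ordered once so that it is informative everywhere, for any anchor layout. With high probability, a random ordering asymptotically keeps at least one half of the equal-budget all-pairs Fisher information, and at least $1-1/\sqrt2$ of the divergence between any two positions. No ordering guarantees more for all layouts. The two constants differ because a local perturbation of the position can concentrate on one link of a random ring, while a pair of positions can concentrate on two.

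\section*{Appendix}
\begin{center}\textbf{Proof of Lemma~\ref{lem:profile}}\end{center}

Put $\eta=\delta/4\le1/8$. Given $(P,\tau)$, let $t=\rho_a=\min_i\rho_i>0$. Then $\|P-h_a\|\le t$ and $\tau\le t$.

\emph{Case 1: No anchor has distance in $[\eta t,t/\eta]$ from $h_a$.} Let $I=\{i:\|h_i-h_a\|<\eta t\}$, and let $b$ be the smallest index in $I$. Use the blocks $I$ and $I^c$, with $w_i=1$ on $I$ and $w_i=\|h_i-h_b\|$ on $I^c$. On $I$ we have $t\le\rho_i\le(1+\eta)t$, so $\lambda=t$ works. On $I^c$ we have $|w_i-\rho_i|\le\rho_b\le2t$ and $\rho_i\ge t/\eta-t\ge t/(2\eta)$, so $\lambda=1$ works.

This profile depends only on $I$. The diameter of the anchors in $I$ is smaller than their distance to all other anchors. Two sets $I,I'$ with this property are nested or disjoint. Indeed, indices $i\in I\cap I'$, $j\in I\setminus I'$, and $k\in I'\setminus I$ would give
\[
\|h_i-h_j\|<\|h_i-h_k\|<\|h_i-h_j\| .
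\]
Consequently, at most $2N-1$ sets occur.

\emph{Case 2: Some anchor $j$ has $\eta t\le\|h_j-h_a\|\le t/\eta$.} Fix once a farthest-first ordering of the anchors \cite{gonzalez}, in which each new anchor maximizes the distance to the set of its predecessors. Let $\nu_k$ be this distance for anchor $k$, with $\nu_k=\infty$ for the first anchor. These distances do not increase along the ordering. The anchors with $\nu_k>\eta t/3$ thus form an initial segment, and every anchor is within $\eta t/3$ of that segment.

In particular, $h_a$ and $h_j$ are within $\eta t/3$ of two distinct members of the segment. The later of these two members, say $k$, satisfies
\[
\eta t/3<\nu_k\le2t/\eta,\qquad\|P-h_k\|\le2t/\eta .
\]
Assign $(P,\tau)$ to $k$. Then $t\ge\eta\nu_k/2$, and both $\|P-h_k\|$ and $\tau$ are at most $6\nu_k/\eta^2$.

The pairs assigned to $k$ can therefore be split into cells, whose number is bounded in terms of $\delta$ alone, such that any two pairs in one cell satisfy
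\[
\|P-\tilde P\|+|\tau-\tilde\tau|\le\delta\eta\nu_k/2 .
\]
In each nonempty cell, take the vector of one of its pairs as $w$, with a single block. Every pair in the cell then has $|w_i-\rho_i|\le\delta t\le\delta\rho_i$ for all $i$. Summing over $k$ and adding the profiles of Case~1 gives at most $C_\delta N$ profiles. \hfill$\square$

\end{document}
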